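\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cS}{\mathcal{S}}
\allowdisplaybreaks

\title{Accelerated Convergence of Nesterov's Method on ReLU Networks with Exponential Loss and Separable Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We analyze Nesterov's accelerated gradient method on the exponential loss of ReLU-type networks, an objective that is neither convex nor smooth. The method uses the classical momentum $(t-1)/(t+2)$, a constant step size and mini-batch gradients. We prove two accelerated rates, both with high probability and for sufficiently small step sizes. For two-layer leaky-ReLU networks with a fixed outer layer and linearly separable data, the loss is $O(1/t^2)$ at every width and from every initialization. For bias-free ReLU networks of any depth $k$, with all layers trained on $n$ examples from a point of loss below $1/n$, the loss is $\Theta(t^{-2}(\log t)^{2/k-2})$. This is the known rate of gradient flow with $t$ replaced by $t^2$. In the same setting the normalized margin converges, and every limit direction satisfies the KKT conditions of margin maximization for the backpropagation gradients. The proofs use a chain rule for slowly turning sequences in place of convexity and smoothness. Finally, for the two-layer model with a smooth leaky activation and full gradients, a normalized method with random momentum reaches loss $\varepsilon$ in $O(\gamma^{-1}\sqrt{\log(1/\varepsilon)})$ expected iterations, where $\gamma$ is the margin. Earlier bounds for this model scale as $\gamma^{-2}$.
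\end{abstract}

\section{Introduction}
The subject of this paper is the training problem
\begin{equation}\label{problem}
\min_{x\in\R^d}F(x)=\frac1n\sum_{i=1}^n e^{-q_i(x)},\qquad q_i(x)=b_i\Phi(x,w_i).
\end{equation}
Here the $w_i$ are inputs, $b_i\in\{\pm1\}$ are labels, and $\Phi(x,\cdot)$ is a neural network with weights $x$.

On smooth convex objectives, Nesterov's accelerated gradient method (NAG) improves the $O(1/t)$ rate of gradient descent (GD) to $O(1/t^2)$ \cite{nesterov}. Yu and Lin \cite{yulin} proved accelerated bounds for NAG and its stochastic version (SNAG) on convex functions whose curvature may grow with the gradient norm and the function value. One of their motivating examples is \eqref{problem} with a two-layer network, and in their experiment SNAG outperforms stochastic gradient descent (SGD) on this model. Their accelerated bounds do not apply to it, for two reasons. The loss is not convex. Moreover, the leaky ReLU used in the experiment has a kink, so the gradient is discontinuous.

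This raises a basic question. Does Nesterov's method, without restarts or line searches, accelerate the training of such networks when the weights move far from their initial values?

The classical proof uses a convexity inequality and a descent inequality. At a kink, either can fail by an amount of first order in the step length. Summed over the iterations $T\le t<2T$, these worst-case errors are as large as the loss itself. Our main observation is that they cannot all occur. To cross a kink twice, the trajectory must turn around, and a trajectory with high momentum turns slowly. The following condition makes this usable.

\begin{definition}[Controlled function]\label{def}
For a function $q$ with an associated Borel vector field $\nabla q$, such as the output of backpropagation, write
\[
D_q(y,x)=q(y)-q(x)-\ip{\nabla q(x)}{y-x}.
\]
We call $q$ \emph{$G$-controlled} on a convex set $K$ if it is $G$-Lipschitz on $K$ and there is a pair $(\Omega,\nabla\Omega)$ such that, for all $x,y\in K$,
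\[
\norm{\nabla q(x)}\le G,\qquad \norm{\nabla\Omega(x)}\le G,\qquad |D_q(y,x)|\le D_\Omega(y,x).
\]
\end{definition}

The function $\Omega$ is then convex. It is a control function in the sense of the theory of differences of convex functions \cite{hartman,vesely}. A quadratic $\Omega$ corresponds to ordinary smoothness. ReLU networks are controlled on bounded sets (Appendix~\ref{app:examples}).

The paper makes the following contributions.
\begin{enumerate}
\item For controlled networks, we bound the accumulated linearization error of $F$ along a sequence by the total variation of its velocity, plus second-order and boundary terms (Lemma~\ref{lem:chain}).
\item For two-layer networks with a convex leaky activation, a fixed outer layer and linearly separable data, SNAG with a small constant step size has loss $O(1/t^2)$ with high probability (Theorem~\ref{thm:two}). The width and the initialization are arbitrary. On the same instances, SGD with any constant step size and any constant momentum below one has a non-summable loss (Proposition~\ref{prop:sgd}).
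\item For bias-free ReLU networks of any depth, started at a point with $F<1/n$, we determine the exact order of the loss of SNAG for small constant step sizes, again with high probability. We also identify its implicit bias (Theorem~\ref{thm:deep}). All layers are trained, and the data need not be linearly separable.
\item For the two-layer model with a smooth leaky activation, a normalized full-gradient method with random momentum reduces the dependence on the margin from $\gamma^{-2}$ to $\gamma^{-1}$ (Theorem~\ref{thm:margin}).
\end{enumerate}
Theorems~\ref{thm:two} and~\ref{thm:deep} compare methods with constant step sizes. On the exponential loss, growing step sizes give fast rates even without momentum. Theorem~\ref{thm:margin} shows that momentum still helps in that regime, but it does not cover kinks.

Section~\ref{sec:related} reviews earlier work and Section~\ref{sec:prelim} fixes the setting. Sections~\ref{sec:two}, \ref{sec:deep} and~\ref{sec:margin} state and prove the three theorems. The appendices verify the assumptions for networks and contain the remaining auxiliary material.

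\section{Related work}\label{sec:related}

\textbf{Acceleration under relaxed assumptions.}
Besides \cite{yulin}, accelerated methods for convex problems under generalized smoothness appear in \cite{tyurin,everest,lobanov}. Hermant et al.\ \cite{hermant} relate the acceleration of SNAG to gradient correlation, and note that their network experiments lie outside their convex theory. Smooth quasar-convex functions can be accelerated with a line search \cite{hinder} or with random time steps \cite{even,wangwibisono}. All these analyses use a continuous gradient.

\textbf{Momentum for neural networks.}
Accelerated linear rates are known for the squared loss of sufficiently wide ReLU networks, whose weights stay near a random initialization \cite{wla,liao}. Recent work treats heavy-ball dynamics for two-layer linear networks \cite{peyre} and momentum in river-valley landscapes \cite{river}. To our knowledge, no accelerated rate for the classical method was known for ReLU-type networks of arbitrary width.

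\textbf{Gradient methods on separable data.}
For linear predictors, where the problem is convex, accelerated methods separate the data in $O(\sqrt{\log n}/\gamma)$ steps \cite{soheili,jst}. Two-layer leaky networks have a fixed descent direction, as observed in \cite{brutzkus}. With smooth activations, normalized GD therefore needs $O(\gamma^{-2}\log(1/\varepsilon))$ steps \cite{taheri}. Large step sizes give fast rates after a number of steps that scales as $\gamma^{-2}$ \cite{cai,zwlb}.

The closest result to Theorem~\ref{thm:deep} is due to Lyu and Li \cite{lyuli}. For $k$-homogeneous networks started at $F<1/n$, they prove that the loss is $\Theta(t^{-1}(\log t)^{2/k-2})$ and that limit directions satisfy the KKT conditions. They cover gradient flow, and GD for twice differentiable networks. Limit directions of SGD on non-smooth homogeneous networks are studied in \cite{schechtman}. Our use of Euler's identity, and our passage from some limit directions to all of them, follow \cite{lyuli}.

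\textbf{Non-smooth chain rules.}
Backpropagation obeys an exact chain rule along absolutely continuous curves \cite{bolte}. In discrete time, exponentially distributed step lengths restore it in expectation \cite{even,cutkosky}. We borrow this device for Theorem~\ref{thm:margin} only. Kong and Lewis \cite{kong} use difference-of-convex structure to analyze a deterministic line search. The mechanical view of NAG behind our energy estimates comes from \cite{su}.

\begin{table}[h]
\centering\small
\renewcommand{\arraystretch}{1.4}
\caption{Results for the exponential loss. The first three rows give the loss at time $t$, and the last two give iteration counts. Two-layer results assume linearly separable data and a fixed outer layer.}
\begin{tabular}{|c|c|c|c|c|}
\hline
 & Method & Network & Start & Guarantee\\ \hline
\cite{lyuli} & gradient flow & deep ReLU & $F<1/n$ & $\Theta(t^{-1}(\log t)^{2/k-2})$\\ \hline
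Thm \ref{thm:deep} & SNAG & deep ReLU & $F<1/n$ & $\Theta(t^{-2}(\log t)^{2/k-2})$\\ \hline
Thm \ref{thm:two} & SNAG & two-layer leaky ReLU & any & $O(t^{-2})$\\ \hline
\cite{taheri} & normalized GD & two-layer smooth leaky & any & $O(\gamma^{-2}\log(1/\varepsilon))$\\ \hline
Thm \ref{thm:margin} & Algorithm \ref{alg:norm} & two-layer smooth leaky & any & $O(\gamma^{-1}\sqrt{\log(1/\varepsilon)})$\\ \hline
\end{tabular}
\end{table}

\section{Preliminaries}\label{sec:prelim}
Put $\nabla F=-\frac1n\sum_i e^{-q_i}\nabla q_i$. We consider two models. Appendix~\ref{app:examples} shows that each satisfies the assumption stated after it.

The \emph{two-layer model} is $\Phi(x,w)=\sum_{l=1}^m a_l\sigma(\ip{x^l}{w})$, where $x=(x^1,\dots,x^m)$ and $a\ne0$ is fixed. The activation $\sigma$ is convex, with a chosen subgradient $\sigma'\in[\alpha,1]$ for some $\alpha>0$. The data satisfy $\norm{w_i}\le1$ and $b_i\ip{w_i}{w_*}\ge\gamma_0>0$ for a unit vector $w_*$. The constants below are then $G=\norm a$ and $\gamma=\alpha\gamma_0$.

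\begin{assumption}[Descent direction]\label{as:cone}
Each $q_i$ is $G$-controlled on $\R^d$. There are a unit vector $u$ and $\gamma\in(0,1]$ such that
\begin{equation}\label{cone}
\ip{\nabla q_i(x)}{u}\ge\gamma G\qquad\text{for all $i$ and $x$}.
\end{equation}
\end{assumption}

The \emph{deep model} is $\Phi(x,w)=X_k\sigma(X_{k-1}\cdots\sigma(X_1w))$, where $x$ collects the entries of all the matrices and weight sharing is allowed. Here $\sigma(s)=\max\{s,\alpha s\}$ with $\alpha\in[0,1]$. Gradients are computed by backpropagation with a fixed value $\sigma'(0)\in[\alpha,1]$.

\begin{assumption}[Homogeneity]\label{as:hom}
Each $q_i$ is $G_1$-controlled on the closed unit ball. There is $k\ge1$ such that, for all $x$ and all $r>0$,
\[
q_i(rx)=r^kq_i(x),\qquad \nabla q_i(rx)=r^{k-1}\nabla q_i(x),\qquad \ip{\nabla q_i(x)}{x}=kq_i(x).
\]
\end{assumption}
In this case $q_i$ is $G_1r^{k-1}$-controlled on the ball of radius $r$, with control function $r^k\Omega(\cdot/r)$.

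\begin{assumption}[Sampling]\label{as:noise}
The stochastic gradient at $y_t$ is
\[
g_t=-\frac1n\sum_{i=1}^n\pi_{i,t}\,e^{-q_i(y_t)}\nabla q_i(y_t),
\]
where each random weight $\pi_{i,t}\in[0,S]$ has mean one given the past.
\end{assumption}
Full gradients have $S=1$. A uniformly random batch of $B$ distinct examples has $S=n/B$.

\begin{algorithm}[H]
\caption{SNAG with the classical momentum}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Input:} $x_0\in\R^d$ and a step size $\beta>0$. Set $y_1=x_0$.
\For{$t=1,2,\dots$}
\State $x_t=y_t-\beta g_t$;
\State $y_{t+1}=x_t+\mu_t(x_t-x_{t-1})$, where $\mu_t=\frac{t-1}{t+2}$.
\EndFor
\end{algorithmic}
\end{algorithm}
This is Algorithm 3 of \cite{yulin} with $\alpha_t=2/(t+1)$, $\beta_t=\beta$ and $\lambda_t=\beta(t+1)/2$.

\textbf{Notations.}
We keep this meaning of $\lambda_t$, and write $F_0=F(x_0)$, $\xi_t=g_t-\nabla F(y_t)$ and
\[
p_t=y_t-x_{t-1},\quad d_t=y_{t+1}-y_t,\quad z_t=y_t+\tfrac{t-1}{2}p_t,\quad E_t=\beta F(y_t)+\tfrac12\norm{p_t}^2 .
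\]
We call $E_t$ the energy. The updates give $p_1=0$ and
\begin{equation}\label{rec}
p_{t+1}=\mu_t(p_t-\beta g_t),\qquad d_t=p_{t+1}-\beta g_t,\qquad z_{t+1}=z_t-\lambda_tg_t .
\end{equation}
The letter $C$ denotes an absolute constant that may change between occurrences.

\section{Convergence of SNAG for two-layer networks}\label{sec:two}
\subsection{Convergence results}
\begin{theorem}\label{thm:two}
There are absolute constants $c,C>0$ with the following property. Let Assumptions~\ref{as:cone} and~\ref{as:noise} hold, let $x_0\in\R^d$ and $\delta\in(0,1)$, and run Algorithm~\ref{alg} with
\begin{equation}\label{step}
0<\beta\le\frac{c\,\gamma^2}{G^2S^4F_0\log^2(4/\delta)} .
\end{equation}
Then, with probability at least $1-\delta$,
\[
F(y_t)\le\frac{C}{\beta\gamma^2G^2t^2}\qquad\text{for all }t\ge1 .
\]
\end{theorem}
The bound holds at every iterate and has no logarithmic factor in $t$. It does not involve the curvature of the activation. With full gradients the run is deterministic, so the bound holds surely under \eqref{step} with $\delta=1/2$.

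The gain comes from the momentum tending to one, as the next statement shows. Its proof is in Appendix~\ref{app:lemmas}.

\begin{proposition}\label{prop:sgd}
Let Assumption~\ref{as:noise} hold. Run Algorithm~\ref{alg} with any $\beta>0$ and with $\mu_t$ replaced by a constant $\mu\in[0,1)$, where $\mu=0$ is SGD. The following hold on every sample path. Under Assumption~\ref{as:cone}, $\sum_tF(y_t)=\infty$. Under Assumption~\ref{as:hom}, if $F(y_t)\to0$ then $\sum_tF(y_t)\norm{y_t}^{k-1}=\infty$.
\end{proposition}

\subsection{Proof of Theorem \ref{thm:two}}
We first show that the energy changes only through friction, up to a small error. We then show that a large energy is mostly kinetic, so that friction removes it quickly.

\subsubsection{Preliminaries}
\begin{lemma}[Chain rule]\label{lem:chain}
Let $y_{t_0},\dots,y_{t_1}$ be any points of a convex set on which all $q_i$ are $G$-controlled, and put $d_t=y_{t+1}-y_t$. If $F(y_t)\le\bar F$ and $G\norm{d_t}\le1$ for $t_0\le t<t_1$, then
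\[
\sum_{t=t_0}^{t_1-1}|D_F(y_{t+1},y_t)|\le\bar F\Big(3G^2\sum_{t=t_0}^{t_1-1}\norm{d_t}^2+2G\max_t\norm{d_t}+G\sum_{t=t_0+1}^{t_1-1}\norm{d_t-d_{t-1}}\Big).
\]
\end{lemma}
\begin{proof}
Fix $i$, let $\Omega$ control $q_i$, and put $\ell_t=e^{-q_i(y_t)}$ and $\Delta_t=q_i(y_{t+1})-q_i(y_t)$. Then $|\Delta_t|\le G\norm{d_t}\le1$ and
\[
D_{e^{-q_i}}(y_{t+1},y_t)=\ell_t(e^{-\Delta_t}-1+\Delta_t)-\ell_tD_{q_i}(y_{t+1},y_t).
\]
The first term has absolute value at most $\ell_tG^2\norm{d_t}^2$. For the second, $D_\Omega\ge0$ gives
\[
|D_{q_i}(y_{t+1},y_t)|\le D_\Omega(y_{t+1},y_t)+D_\Omega(y_t,y_{t+1})=\ip{\nabla\Omega(y_{t+1})-\nabla\Omega(y_t)}{d_t}.
\]
Multiply by $\ell_t$ and sum by parts. Since $\norm{\nabla\Omega}\le G$,
\[
\sum_t\ell_t|D_{q_i}(y_{t+1},y_t)|\le G\Big(\ell_{t_0}\norm{d_{t_0}}+\ell_{t_1-1}\norm{d_{t_1-1}}+\sum_{t=t_0+1}^{t_1-1}\norm{\ell_td_t-\ell_{t-1}d_{t-1}}\Big).
\]
We have $|\ell_t-\ell_{t-1}|\le2\ell_{t-1}G\norm{d_{t-1}}$, and therefore
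\[
\norm{\ell_td_t-\ell_{t-1}d_{t-1}}\le\ell_t\norm{d_t-d_{t-1}}+2\ell_{t-1}G\norm{d_{t-1}}^2 .
\]
Averaging over $i$ replaces each $\ell_t$ by $F(y_t)\le\bar F$.
\end{proof}

In the next lemma, $T$ bounds the length of a time interval and $W$ is the scale of the distance traveled in it.

\begin{lemma}[Energy balance]\label{lem:block}
There are absolute constants $C_0\ge1$ and $c_0\in(0,1/(4C_0)]$ such that the following holds under Assumption~\ref{as:noise}. Let $t_0,t_1,T$ be integers with $1\le t_0<t_1\le\min\{t_0+T,2T\}$, and let $W>0$ and $\delta\in(0,1)$. Condition on the history that determines $y_{t_0}$. Suppose that $E_{t_0}\le W^2/T^2$, that all $q_i$ are $G$-controlled on the ball of radius $3W$ around $y_{t_0}$, and that
\begin{equation}\label{eta}
\eta:=\max\Big\{\frac1T,\ SGW\sqrt{\frac{\log(4/\delta)}{T}}\Big\}\le c_0 .
\end{equation}
Then, with conditional probability at least $1-\delta$, for all $t_0\le t\le t'\le t_1$,
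\begin{gather}
E_t\le2W^2/T^2,\qquad\norm{y_t-y_{t_0}}\le3W,\label{apriori}\\
\Big|E_{t'}-E_t+\sum_{s=t}^{t'-1}\frac{1-\mu_s^2}{2}\norm{p_s}^2\Big|\le C_0\eta\frac{W^2}{T^2},\label{energy}\\
\Big\|z_{t'}-z_t+\sum_{s=t}^{t'-1}\lambda_s\nabla F(y_s)\Big\|\le C_0\eta W,\qquad\sum_{s=t}^{t'-1}\norm{d_s-p_s}\le C_0\eta W.\label{force}
\end{gather}
\end{lemma}
\begin{proof}
Let $\bar t$ be the first $t\in[t_0,t_1]$ with $E_t>2W^2/T^2$, and let $\bar t=t_1$ if there is none. Sums in this proof run over $t_0\le t<\bar t$. For these $t$, induction shows that $y_t$ and $y_{t+1}$ lie in the ball and that
\begin{gather*}
\norm{p_t}\le\frac{2W}{T},\qquad
\beta\max\{\norm{g_t},\norm{\xi_t},\norm{\nabla F(y_t)}\}\le\frac{2SGW^2}{T^2}\le\frac{2\eta W}{T^{3/2}},\\
\norm{d_t}\le\norm{p_t}+2\beta\norm{g_t}\le\frac{3W}{T}.
\end{gather*}

\emph{The velocity turns slowly.} Put $\Sigma=\norm{p_{t_0}}+\beta\sum\norm{g_t}$. Then $\Sigma\le2W/T+2SGW^2/T$, so $\Sigma\le4\eta W$ and $G\Sigma\le4\eta$. Summing $\norm{p_{t+1}}\le\mu_t\norm{p_t}+\beta\norm{g_t}$ gives $\sum(1-\mu_t)\norm{p_t}\le\Sigma$. By \eqref{rec},
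\[
\sum\norm{d_t-p_t}\le3\Sigma,\qquad\sum_{t>t_0}\norm{d_t-d_{t-1}}\le4\Sigma .
\]
Also $G\norm{d_t}\le3\eta\le1$ and $G^2\sum\norm{d_t}^2\le9\eta^2$. Lemma~\ref{lem:chain} with $\beta\bar F=2W^2/T^2$ yields
\begin{equation}\label{chainused}
\beta\sum|D_F(y_{t+1},y_t)|\le C\eta W^2/T^2 .
\end{equation}

\emph{The energy identity.} Write $\nabla F_t=\nabla F(y_t)$. Expanding $\norm{p_{t+1}}^2$ and using $d_t=\mu_tp_t-(1+\mu_t)\beta g_t$, we get
\begin{align*}
E_{t+1}-E_t+\tfrac{1-\mu_t^2}{2}\norm{p_t}^2={}&\beta D_F(y_{t+1},y_t)+\beta\mu_t(1-\mu_t)\ip{\nabla F_t}{p_t}\\
&+\beta^2\Big(\tfrac{\mu_t^2}{2}\norm{g_t}^2-(1+\mu_t)\ip{\nabla F_t}{g_t}\Big)-\beta\mu_t^2\ip{\xi_t}{p_t}.
\end{align*}
The first term on the right is covered by \eqref{chainused}. The absolute values of the second sum to at most $2G\Sigma W^2/T^2$. Those of the third sum to at most $12\eta^2W^2/T^2$.

\emph{The noise.} The event $\{t<\bar t\}$ is determined before $g_t$ is drawn. Hence $\mathbf 1_{t<\bar t}\,\beta\mu_t^2\ip{\xi_t}{p_t}$ and $\mathbf 1_{t<\bar t}\,\lambda_t\xi_t$ are martingale differences. They are bounded by $4SGW^3/T^3$ and $2SGW^2/T$, respectively. Apply Lemma~\ref{lem:pinelis} to each with failure probability $\delta/2$. With probability at least $1-\delta$, all their partial sums are at most $6\eta W^2/T^2$ and $3\eta W$ in norm.

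On this event, \eqref{energy} and \eqref{force} hold for $t'\le\bar t$ with an absolute $C_0$. In particular $E_{\bar t}\le(1+C_0\eta)W^2/T^2\le2W^2/T^2$. Thus the threshold is never exceeded, and $\bar t=t_1$.
\end{proof}

\subsubsection{Convergence analysis}
Given an integer $T_0$, put $T_j=2^jT_0$ and call $[T_j,2T_j]$ \emph{block $j$}. We apply Lemma~\ref{lem:block} first on $[1,T_0]$, with $T=T_0$ and failure probability $\delta/2$. We then apply it on each block, with $T=T_j$, a deterministic level $W_j$ and failure probability $2^{-j-2}\delta$. The failure probabilities sum to $\delta$. Let $\eta_j$ be the value of \eqref{eta} on block $j$, and define
\begin{gather*}
\cE_j=T_j^2E_{T_j},\qquad\cG_j=\beta\sum_{t=T_j}^{2T_j-1}tF(y_t),\qquad\cK_j=\sum_{t=T_j}^{2T_j-1}t\norm{p_t}^2,\\
V_j^2=\cE_j+C_0\eta_jW_j^2,\qquad Z_t=-\sum_{s=T_j}^{t-1}\lambda_s\nabla F(y_s)\quad(T_j\le t\le2T_j).
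\end{gather*}
The energy hypothesis of Lemma~\ref{lem:block} reads $\cE_j\le W_j^2$. It implies $\eta_jW_j\le V_j\le2W_j$. Unmarked sums over $t$ now run over $T_j\le t<2T_j$.

\begin{lemma}\label{lem:dyadic}
If the hypotheses and conclusions of Lemma~\ref{lem:block} hold on block $j$, then
\begin{gather}
\cE_{j+1}\le4\cE_j-\cK_j+C\eta_jW_j^2,\label{mono}\\
|\cE_{j+1}-\cE_j-2\cG_j+2\cK_j|\le C\eta_jW_j^2,\label{balance}\\
\cE_{j+1}\le\tfrac12\cE_j+3\cG_j+C\eta_jW_j^2.\label{contract}
\end{gather}
Moreover, for all $t$ in the block,
\begin{equation}\label{sizes}
E_t\le\frac{V_j^2}{T_j^2},\qquad\sum_s\norm{d_s}\le\sqrt{\cK_j}+C\eta_jW_j\le CV_j,\qquad\norm{z_t-y_t}+\norm{Z_t}\le CV_j .
\end{equation}
\end{lemma}
\begin{proof}
We have $\frac{1-\mu_t^2}{2}=\frac{3(2t+1)}{2(t+2)^2}$. Since $T_j\ge4$, this is at least $1/t\ge t/(4T_j^2)$ on the block. So \eqref{energy} gives \eqref{mono}.

Put $\omega_t=E_{t+1}-E_t+\frac{1-\mu_t^2}{2}\norm{p_t}^2$. Since $(t+1)^2\frac{1-\mu_t^2}{2}=3t+O(1)$,
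\[
(t+1)^2E_{t+1}-t^2E_t=2t\beta F(y_t)-2t\norm{p_t}^2+O(E_t)+(t+1)^2\omega_t
\]
with an absolute implied constant. Sum over the block. By \eqref{apriori}, $\sum E_t\le2\eta_jW_j^2$. By \eqref{energy} and summation by parts, $|\sum(t+1)^2\omega_t|\le C\eta_jW_j^2$. This proves \eqref{balance}.

Inequality \eqref{energy} also gives $E_t\ge E_{2T_j}-C_0\eta_jW_j^2/T_j^2$. Hence
\[
\cG_j+\tfrac12\cK_j=\sum tE_t\ge\tfrac14\cE_{j+1}-C\eta_jW_j^2 .
\]
Eliminating $\cK_j$ between this and \eqref{balance} proves \eqref{contract}.

The first bound in \eqref{sizes} follows from \eqref{energy}. It gives $\cK_j\le4V_j^2$ and $\norm{z_t-y_t}\le2V_j$. By Cauchy--Schwarz, $\sum\norm{p_t}\le\sqrt{\cK_j}$. The remaining bounds follow from \eqref{force}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:two}]
Use the same level $W=C_1/(\gamma G)$ on all intervals, where $C_1$ is a large absolute constant. Let $T_0=\lfloor W/\sqrt{2\beta F_0}\rfloor$. Since $\log(2^{j+4}/\delta)\le3\cdot2^j\log(4/\delta)$, every value of $\eta$ is at most
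\[
\max\Big\{\frac1{T_0},\ \frac{C_1S}{\gamma}\sqrt{\frac{3\log(4/\delta)}{T_0}}\Big\}.
\]
By \eqref{step}, $T_0\ge\lfloor C_1S^2\log(4/\delta)/(\sqrt{2c}\,\gamma^2)\rfloor$. Once $C_1$ is fixed, a small $c$ therefore puts all values of $\eta$ below any prescribed absolute constant.

We show by induction that $\cE_j\le W^2$ as long as no application of Lemma~\ref{lem:block} has failed. Since $E_1=\beta F_0\le W^2/(2T_0^2)$, inequality \eqref{energy} on $[1,T_0]$ gives $\cE_0\le W^2$. Suppose that $\cE_j\le W^2$. By \eqref{cone}, $\lambda_t\ge\beta t/2$ and \eqref{sizes},
\[
\tfrac12\gamma G\,\cG_j\le\ip{Z_{2T_j}}{u}\le CW .
\]
Thus $\cG_j\le CW^2/C_1$, and \eqref{contract} gives
\[
\cE_{j+1}\le\big(\tfrac12+C/C_1+C\eta_j\big)W^2\le W^2 .
\]
So, with probability at least $1-\delta$, \eqref{apriori} holds on every interval. It gives $\beta F(y_t)\le8W^2/t^2$ for all $t\ge1$.
\end{proof}

\section{Convergence of SNAG for deep ReLU networks}\label{sec:deep}
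\subsection{Convergence results}
Let
\[
\partial^\circ q_i(x)=\bigcap_{r>0}\overline{\mathrm{conv}}\{\nabla q_i(x'):\norm{x'-x}\le r\}.
\]
A unit vector $\bar x$ with $\min_iq_i(\bar x)>0$ is a \emph{KKT direction} if
\[
\bar x\in\sum_{i\in\arg\min_lq_l(\bar x)}\tau_i\,\partial^\circ q_i(\bar x)\qquad\text{for some }\tau_i\ge0 .
\]
After rescaling, these are the KKT conditions for minimizing $\norm x^2$ subject to $q_i(x)\ge1$ for all $i$. Where no pre-activation vanishes, $\partial^\circ q_i$ is the ordinary gradient. At kinks it may be larger than the Clarke subdifferential used in \cite{lyuli}.

\begin{theorem}\label{thm:deep}
Let Assumptions~\ref{as:hom} and~\ref{as:noise} hold, let $F(x_0)<1/n$, and let $\delta\in(0,1)$. There is $\beta_0>0$, depending only on $k,G_1,S,n,\delta,\norm{x_0}$ and $F_0$, with the following property. For every $\beta\in(0,\beta_0]$, with probability at least $1-\delta$, the iterates of Algorithm~\ref{alg} satisfy:
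\begin{enumerate}
\item[(i)] $F(y_t)=\Theta\big(t^{-2}(\log t)^{2/k-2}\big)$ as $t\to\infty$;
\item[(ii)] $\norm{y_t}^k/\log t$ and the normalized margin $\min_iq_i(y_t)/\norm{y_t}^k$ converge to finite positive limits;
\item[(iii)] every limit point of $y_t/\norm{y_t}$ is a KKT direction.
\end{enumerate}
The constants in (i) may depend on the instance, on $\beta$ and on the run.
\end{theorem}
The condition $F(x_0)<1/n$ is the one used in \cite{lyuli}. Any weights that classify all the data correctly satisfy it after multiplication by a large scalar. For the two-layer leaky-ReLU model it is not needed.

\begin{corollary}\label{cor}
In the setting of Theorem~\ref{thm:two}, suppose that Assumption~\ref{as:hom} also holds with $k=1$, as it does for the two-layer model with the leaky ReLU. Then (i)--(iii) hold with probability at least $1-\delta$, for every $x_0$ and every step size satisfying \eqref{step}.
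\end{corollary}

\subsection{Proof of Theorem \ref{thm:deep}}
There is no longer a fixed descent direction, and the current point takes its place. We keep the block notation, and put $\rho_j=\norm{y_{T_j}}$, $R_j=\norm{z_{T_j}}$ and $s_j=\sqrt\beta\,T_j$.

\subsubsection{Preliminaries}
\begin{lemma}\label{lem:virial}
Let Assumption~\ref{as:hom} hold. In the setting of Lemma~\ref{lem:dyadic}, suppose that $k\log\frac{1}{nF(y_t)}\ge\nu>0$ on block $j$. Then
\begin{align}
\nu\cG_j&\le CV_j\big(\rho_j+\sqrt{\cK_j}+\eta_jW_j\big)\le CV_j(\rho_j+V_j),\label{vir1}\\
\nu\cG_j&\le R_{j+1}^2-R_j^2+C\big(V_j^2+\eta_jW_j\rho_j\big).\label{vir2}
\end{align}
\end{lemma}
\begin{proof}
Every $q_i$ is at least $\log\frac1{nF}$. So Euler's identity gives $\ip{-\nabla F(y_t)}{y_t}\ge\nu F(y_t)$. With $T=T_j$, summation by parts yields
\[
\tfrac12\nu\cG_j\le\sum\ip{Z_{t+1}-Z_t}{y_t}=\ip{Z_{2T}}{y_{2T}}-\sum\ip{Z_{t+1}}{d_t}.
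\]
Now \eqref{vir1} follows from \eqref{sizes}. For \eqref{vir2}, the last sum is at most $CV_j^2$ in absolute value. In the first term, replace $Z_{2T}$ by $z_{2T}-z_T$ using \eqref{force}. Then replace $y_{2T}$ by $(z_{2T}+z_T)/2$ using \eqref{sizes}. The two replacements cost at most $C(V_j^2+\eta_jW_j\rho_j)$.
\end{proof}

We call a run \emph{regular} if the hypotheses and conclusions of Lemma~\ref{lem:block} hold on every block and
\begin{equation}\label{regular}
W_j+\rho_j+2^{j/2}\eta_j\ \text{ is bounded by a polynomial in }j .
\end{equation}

\begin{lemma}\label{lem:regular}
Under the assumptions of Theorem~\ref{thm:deep}, there is $\beta_0>0$ with the stated dependence such that, for $\beta\le\beta_0$ and suitable $T_0$ and $W_j$, the run is regular with probability at least $1-\delta$.
\end{lemma}
\begin{proof}
Let $\beta\le1$ and $T_0=\lceil\beta^{-1/2}\rceil$, so that $2^j\le s_j\le2^{j+1}$. Let $C_1\ge1$ be a large absolute constant, fixed in Step 2, and put $Q=10C_1$. We work on the event that no application of Lemma~\ref{lem:block} fails.

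\emph{Step 1: the energy becomes small.} Let $J$ be an integer independent of $\beta$, chosen below. Use $W_j=s_j\sqrt{2F_0}$ for $j<J$, and use $W_0$ on $[1,T_0]$. In this step $o(1)$ refers to $\beta\to0$ and is uniform on our event.

By \eqref{apriori}, all balls used up to time $T_J$ lie in one ball whose radius does not depend on $\beta$. So all values of $\eta$ are $o(1)$. By \eqref{energy} and induction over these finitely many intervals, $E_t\le\beta(F_0+o(1))$ for $t\le T_J$. This verifies the energy hypothesis at the start of each of these blocks. It also shows that Lemma~\ref{lem:virial} applies with $\nu=\frac12\log\frac1{nF_0}>0$ when $\beta$ is small.

Put $e_j=\cE_j/s_j^2$, $\kappa_j=\cK_j/s_j^2$ and $\chi_j=\rho_j^2/s_j^2$. For $j<J$,
\begin{align*}
e_{j+1}&\le e_j-\tfrac14\kappa_j+o(1)&&\text{by \eqref{mono}},\\
e_{j+1}&\le\tfrac14e_j+C_\nu(\chi_j+\kappa_j)+o(1)&&\text{by \eqref{contract}, \eqref{vir1} and Young's inequality},\\
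\chi_{j+1}&\le\tfrac12(\chi_j+\kappa_j)+o(1)&&\text{by \eqref{sizes}}.
\end{align*}
Here $C_\nu$ depends only on $\nu$. Let $\vartheta=\min\{1/4,1/(16C_\nu)\}$, and add the three inequalities with weights $1-\vartheta$, $\vartheta$ and $1/4$. The coefficient of $\kappa_j$ is then at most zero, and
\[
e_{j+1}+\tfrac14\chi_{j+1}\le\big(1-\tfrac34\vartheta\big)\big(e_j+\tfrac14\chi_j\big)+o(1).
\]
Initially $e_0\le2F_0$ and $\chi_0\le(\norm{x_0}+3\sqrt{2F_0})^2$. We can therefore choose $J$ so that, for all small $\beta$,
\begin{equation}\label{small}
e_J+\tfrac14\chi_J\le e^{-Q}/(8n).
\end{equation}

\emph{Step 2: the norm grows slowly.} For $j\ge J$ put $Q_j=Q+(j-J)/2$. Define deterministic sequences by
\[
W_J^2=\frac{s_J^2e^{-Q}}{2n},\qquad r_j=\frac{Q_jW_j}{C_1},\qquad r_{j+1}=r_j+3W_j=r_j\Big(1+\frac{3C_1}{Q_j}\Big).
\]
Since $Q=10C_1$, they satisfy
\[
\tfrac34W_j^2\le W_{j+1}^2\le2W_j^2,\qquad W_j\le r_j\le r_J(1+j-J)^{6C_1}.
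\]
On block $j$ we use $G=G_1r_{j+1}^{k-1}$. Then $\eta_j\le T_0^{-1/2}2^{-j/2}P(j)$ for a polynomial $P$ independent of $\beta$. So all $\eta_j$ are below any prescribed absolute constant when $\beta$ is small.

We claim that $\cE_j\le W_j^2$ and $\rho_j\le r_j$ for all $j\ge J$. For $j=J$ this follows from \eqref{small}. If it holds for $j$, then Lemma~\ref{lem:block} applies on block $j$. By \eqref{apriori}, $\rho_{j+1}\le r_{j+1}$, and on the block
\[
nF(y_t)\le2nW_j^2/s_j^2\le2^{-(j-J)}e^{-Q}\le e^{-Q_j}.
\]
So \eqref{vir1} applies with $\nu=Q_j$, and gives $\cG_j\le CW_jr_j/Q_j=CW_j^2/C_1$. By \eqref{contract},
\[
\cE_{j+1}\le\big(\tfrac12+C/C_1+C\eta_j\big)W_j^2\le\tfrac34W_j^2\le W_{j+1}^2
\]
when $C_1$ is large and $\beta$ is small. This proves the claim, and with it \eqref{regular}.
\end{proof}

\subsubsection{Convergence analysis}
Fix a regular run. From here on, $O(\cdot)$ and $o(\cdot)$ refer to $j\to\infty$, and the implied constants may depend on the run. We write $\zeta_j$ for any quantity that is $O(2^{-j/5})$. By \eqref{regular}, this includes $\sqrt{\eta_j}$ times any polynomial in $j$, $W_j$ and $\rho_j$. In particular $V_j=\sqrt{\cE_j}+\zeta_j$.

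By \eqref{apriori} and \eqref{regular}, $4^jF(y_t)$ is polynomially bounded on block $j$. Hence, for a suitable constant $A_1$ and all large $j$, Lemma~\ref{lem:virial} applies with
\[
\nu_j=k(j\log4-A_1\log j).
\]
We measure the deviation from radial motion by
\[
\cS_j=\sum_tt\Big\|p_t-\frac{2y_{T_j}}{\nu_jt}\Big\|^2 .
\]

\begin{lemma}\label{lem:sharp}
Under Assumption~\ref{as:hom}, on a regular run, $j^{-2/k}\rho_j^2$ has a finite positive limit, $\cE_j=O(j^{2/k-2})$, and $\sum_jj^{1-2/k}\cS_j<\infty$.
\end{lemma}
\begin{proof}
Throughout, $j$ is large. By \eqref{contract}, \eqref{vir1} and Young's inequality,
\begin{equation}\label{Erec}
\cE_{j+1}\le\tfrac34\cE_j+O(\rho_j^2/j^2)+\zeta_j .
\end{equation}
By \eqref{force} and \eqref{sizes}, $\rho_{j+1}^2-\rho_j^2=2\ip{y_{T_j}}{\sum p_t}+O(\cE_j)+\zeta_j$. Expand the squares in $\cS_j$ and use $\sum1/t=\log2+O(1/T_j)$. This gives
\[
2(\rho_{j+1}^2-\rho_j^2)=\nu_j\cK_j+\frac{4\log2}{\nu_j}\rho_j^2-\nu_j\cS_j+O(\cE_j)+\zeta_j .
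\]
By \eqref{balance} and \eqref{vir2},
\[
\nu_j\cK_j\le R_{j+1}^2-R_j^2+\tfrac12\nu_j(\cE_j-\cE_{j+1})+O(\cE_j)+\zeta_j .
\]
Also $(\nu_{j+1}-\nu_j)\cE_{j+1}=O(\cE_j)+\zeta_j$ by \eqref{mono}. Combine these three relations, and let $A_2\cE_j$, with $A_2\ge0$, bound all the terms $O(\cE_j)$ in the result. Adding $4A_2$ times \eqref{Erec} absorbs them. Thus
\[
\Psi_j=2\rho_j^2-R_j^2+\big(\tfrac12\nu_j+4A_2\big)\cE_j
\]
satisfies
\begin{equation}\label{Psi}
\Psi_{j+1}\le\Psi_j+\Big(\frac{2}{kj}+O\Big(\frac{\log j}{j^2}\Big)\Big)\rho_j^2-\nu_j\cS_j+\zeta_j .
\end{equation}

By the definition of $z_t$, $|R_j-\rho_j|\le\sqrt{\cE_j/2}$. So
\[
R_j^2\le(1+2/\nu_j)\rho_j^2+(\nu_j/4+1/2)\cE_j ,
\]
and therefore $\Psi_j\ge(1-2/\nu_j)\rho_j^2\ge0$. Substituting this in \eqref{Psi} shows that $\hat\Psi_j=j^{-2/k}\Psi_j$ obeys
\[
\hat\Psi_{j+1}\le\big(1+O(j^{-2}\log j)\big)\hat\Psi_j-(j+1)^{-2/k}\nu_j\cS_j+\zeta_j .
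\]
Both perturbations are summable. Hence $\hat\Psi_j$ converges and $\sum j^{1-2/k}\cS_j<\infty$.

It follows that $\rho_j^2=O(j^{2/k})$, and \eqref{Erec} gives $\cE_j=O(j^{2/k-2})$. Then $\Psi_j=\rho_j^2+O(j^{2/k-1})$, so $j^{-2/k}\rho_j^2$ converges. The limit is positive because $G_1\rho_j^k\ge\min_iq_i(y_{T_j})\ge\nu_j/k$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:deep}]
By Lemma~\ref{lem:regular}, it suffices to prove (i)--(iii) on a regular run. On block $j$ we have $t=\Theta(2^j)$. Lemma~\ref{lem:sharp} and \eqref{sizes} give
\begin{equation}\label{move}
F(y_t)=O(4^{-j}j^{2/k-2}),\qquad\norm{y_t-y_{T_j}}=O(V_j)=O(\rho_j/j).
\end{equation}

\emph{Part (i).} The upper bound is in \eqref{move}. For the lower bound put
\[
\hat\cE_j=j^{2-2/k}\cE_j,\qquad\Gamma_j=j^{2-2/k}s_j^2F(y_{T_j}).
\]
The sequence $\hat\cE_j$ is bounded. The function $\log F$ is $O(j^{1-1/k})$-Lipschitz on a ball that contains the iterates of block $j$. So it varies by $O(\hat\cE_j^{1/2})+o(1)=O(1)$ on that block. It therefore suffices to show that $\liminf\Gamma_j>0$.

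This variation bound gives $\cG_j=O(s_j^2F(y_{T_j}))$. Together with \eqref{contract} and $s_{j+1}^2=4s_j^2$, it gives a constant $A_3$ such that, for large $j$,
\[
\hat\cE_{j+1}\le0.6\,\hat\cE_j+A_3\Gamma_j+o(1),\qquad\log\Gamma_{j+1}\ge\log\Gamma_j+1-A_3\hat\cE_j^{1/2}.
\]
Fix a small $\vartheta>0$. Suppose that $\Gamma_j\le\vartheta$ for $j_1\le j<j_2$, with $j_1$ large. On this range the first inequality gives $\hat\cE_j=O(0.6^{j-j_1}+\vartheta)$. If $\vartheta$ is small enough, the second then gives
\[
\log\Gamma_{j+1}\ge\log\Gamma_j-O(0.6^{(j-j_1)/2}).
\]
So $\Gamma_j$ loses at most a constant factor during any stay below $\vartheta$. It also loses at most a constant factor in the step that starts such a stay. Hence $\liminf\Gamma_j>0$.

\emph{Part (ii).} The first limit follows from Lemma~\ref{lem:sharp} and \eqref{move}. We have $\log\frac1{nF}\le\min_iq_i\le\log\frac1F$, so (i) gives $\min_iq_i(y_t)/\log t\to2$. The second limit follows.

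\emph{Part (iii).} Let $\bar x$ be a limit point. By (ii), $\min_iq_i(\bar x)>0$. Put
\[
U_j=\sum_{l\ge j}l^{1-2/k}\cS_l,\qquad\vartheta_j=\sqrt{U_j}+j^{-1/2}.
\]
Both tend to zero. The sum of $1/l$ over the window $j\le l\le(1+\vartheta_j)j$ is of order $\vartheta_j$. So some $l$ in the window has $l^{2-2/k}\cS_l=O(\sqrt{U_j})$. By \eqref{move}, the direction of $y_t$ changes by $O(\vartheta_j)$ across the window. Hence there is a sequence of blocks $j$ along which
\[
\cS_j=o(\rho_j^2/j^2),\qquad y_t/\rho_j\to\bar x\ \text{ uniformly over the block}.
\]

On such a block let $\psi_t=tp_t-2y_{T_j}/\nu_j$, so that $\cS_j=\sum\norm{\psi_t}^2/t$. Then $\sum\norm{\psi_t}/t=o(\rho_j/j)$. There are also times $t'\in[T_j,\frac54T_j]$ and $t''\in[\frac32T_j,2T_j)$ at which $\norm{\psi_t}=o(\rho_j/j)$. The definition of $z_t$ and the second bound in \eqref{force} give
\[
z_{t''}-z_{t'}=\sum_{t=t'}^{t''-1}p_t+\tfrac12(\psi_{t''}-\psi_{t'})+\zeta_j=h_jy_{T_j}+o(\rho_j/j),
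\]
where $h_j=\frac2{\nu_j}\sum_{t=t'}^{t''-1}\frac1t=\Theta(1/j)$. Now apply the first bound in \eqref{force}, divide by $h_j\rho_j$, and use homogeneity:
\[
\frac{y_{T_j}}{\rho_j}+o(1)=\sum_{i=1}^n\sum_{t=t'}^{t''-1}\tau_{i,t}\nabla q_i(y_t/\rho_j),\qquad\tau_{i,t}=\frac{\rho_j^{k-2}\lambda_t}{nh_j}e^{-q_i(y_t)}.
\]
The total weight is $O(j\rho_j^{k-2}\cG_j)$, which is $O(1)$ by Lemma~\ref{lem:sharp} and \eqref{move}. Pass to a subsequence along which, for each $i$, the weight $\sum_t\tau_{i,t}$ converges to some $\tau_i$ and the weighted average of $\nabla q_i(y_t/\rho_j)$ converges. The latter limit lies in $\partial^\circ q_i(\bar x)$. If $q_i(\bar x)>\min_lq_l(\bar x)$, then $e^{-q_i(y_t)}/F(y_t)\to0$ uniformly over the block, because $\rho_j\to\infty$. So $\tau_i=0$ for such $i$, and $\bar x$ is a KKT direction.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
On the event in the proof of Theorem~\ref{thm:two}, $W_j$ is constant, $\rho_j=O(j)$ and $\eta_j=O(\sqrt j\,2^{-j/2})$. So the run is regular. The proof of (i)--(iii) used only regularity and Assumption~\ref{as:hom}.
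\end{proof}

\section{Convergence of normalized NAG for smooth two-layer networks}\label{sec:margin}
We now divide the gradient by the loss, as in \cite{taheri}, and make the momentum random.

\begin{algorithm}[H]
\caption{Normalized NAG with random momentum}\label{alg:norm}
\begin{algorithmic}[1]
\State \textbf{Input:} $x_0\in\R^d$, a step size $\beta>0$ and a target $\varepsilon>0$. Set $v_0=0$.
\For{$t=1,2,\dots$}
\State Draw an independent $\theta_t\sim\mathrm{Exp}(1)$ and set $y_t=x_{t-1}+\theta_tv_{t-1}$;
\State $g_t=\nabla F(y_t)/(F(y_t)+\varepsilon)$;
\State $x_t=y_t-\beta g_t$ and $v_t=v_{t-1}-\beta g_t$.
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{Convergence results}
\begin{theorem}\label{thm:margin}
Suppose that each $q_i$ is differentiable and $G$-Lipschitz with an $M$-Lipschitz gradient, and that \eqref{cone} holds. Run Algorithm~\ref{alg:norm} from any $x_0$ with $\beta=1/(G^2+M)$. Let $N$ be the number of iterations, over the whole infinite run, at which $F(y_t)\ge\varepsilon$. Then
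\[
\Ex N\le\sqrt{\Ex N^2}\le\frac1\gamma\sqrt{8\Big(1+\frac{M}{G^2}\Big)\log\Big(1+\frac{F_0}{\varepsilon}\Big)} .
\]
\end{theorem}
The method does not use $\gamma$. In the two-layer model with $a_l=\pm1/m$ and a $\kappa$-Lipschitz $\sigma'$, we may take $M/G^2=\kappa$, and $\sigma$ need not be convex. With $\varepsilon=1/n$ and fixed $\kappa$ and $F_0$, the network classifies all the data correctly after $O(\sqrt{\log(n+1)}/\gamma)$ expected iterations, at any width. This matches the rate of \cite{soheili} for linear predictors.

Without momentum, the same step size requires order $\gamma^{-2}$ iterations in the worst case. Take $q_{1,2}(x)=\gamma x^1\pm\sqrt{1-\gamma^2}\,x^2$ and $x_0=0$, so that $\beta=1$. The second coordinate stays zero, and each normalized gradient step lowers $\log F$ by at most $\gamma^2$.

\subsection{Proof of Theorem \ref{thm:margin}}
Let $h=\log(1+F/\varepsilon)\ge0$. Then $g_t=\nabla h(y_t)$ and $h$ is $G$-Lipschitz.

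\begin{lemma}\label{lem:smooth}
For all $x$ and $y$, $D_h(y,x)\le\frac12(G^2+M)\norm{y-x}^2$.
\end{lemma}
\begin{proof}
Write $h=\phi(-q_1,\dots,-q_n)$ with $\phi(r)=\log(1+\sum_ie^{r_i}/(n\varepsilon))$. The entries of $\nabla\phi$ are nonnegative and sum to at most one, and $\nabla^2\phi\preceq\mathrm{diag}(\nabla\phi)$. Hence
\[
\phi(r+\Delta)\le\phi(r)+\ip{\nabla\phi(r)}{\Delta}+\tfrac12\norm\Delta_\infty^2 .
\]
Apply this with $\Delta_i=q_i(x)-q_i(y)$. We have $|\Delta_i|\le G\norm{y-x}$ and $\Delta_i\le-\ip{\nabla q_i(x)}{y-x}+\frac M2\norm{y-x}^2$, which gives the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:margin}]
Let $\Ex_t$ denote expectation over $\theta_t$ given the past. As in \cite{even,cutkosky}, integration by parts against the density $e^{-\theta}$ gives
\[
\Ex_th(y_t)-h(x_{t-1})=\Ex_t\ip{g_t}{v_{t-1}}.
\]
Lemma~\ref{lem:smooth} gives $h(x_t)\le h(y_t)-\frac\beta2\norm{g_t}^2$. Moreover,
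\[
\frac{\norm{v_t}^2-\norm{v_{t-1}}^2}{2\beta}=-\ip{g_t}{v_{t-1}}+\frac\beta2\norm{g_t}^2 .
\]
Adding these relations shows that $h(x_t)+\norm{v_t}^2/(2\beta)$ is a supermartingale. Since $h\ge0$, we get $\Ex\norm{v_T}^2\le2\beta h(x_0)$ for all $T$. On the other hand, by \eqref{cone},
\[
\norm{v_T}\ge\ip{v_T}{u}\ge\beta\gamma G\sum_{t=1}^T\frac{F(y_t)}{F(y_t)+\varepsilon}\ge\frac{\beta\gamma G}{2}\,\#\{t\le T:F(y_t)\ge\varepsilon\}.
\]
Monotone convergence now gives $\Ex N^2\le8h(x_0)/(\beta\gamma^2G^2)$.
\end{proof}

\section{Conclusion}
With a small constant step size, Nesterov's method attains the accelerated rate on the exponential loss of ReLU-type networks. This holds from any initialization for two-layer leaky networks with a fixed outer layer on linearly separable data. It holds from any point of loss below $1/n$ for bias-free deep networks, where the limit directions also satisfy the margin KKT conditions. High momentum is what makes the analysis possible, because it limits the total effect of the kinks.

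We have not treated non-separable data or other losses, and we do not claim that the step-size threshold \eqref{step} is sharp. It remains open whether a momentum method attains the $\gamma^{-1}$ dependence of Theorem~\ref{thm:margin} for activations with kinks.

\appendix
\section{Examples satisfying the assumptions}\label{app:examples}
\subsection{Two-layer networks}
The $l$-th block of $\nabla q_i(x)$ is $b_ia_l\sigma'(\ip{x^l}{w_i})w_i$. So $q_i$ is $\norm a$-Lipschitz and $\norm{\nabla q_i}\le\norm a$. Since $D_\sigma\ge0$ and
\[
D_{q_i}(y,x)=b_i\sum_la_lD_\sigma\big(\ip{y^l}{w_i},\ip{x^l}{w_i}\big),
\]
the function $\Omega(x)=\sum_l|a_l|\sigma(\ip{x^l}{w_i})$ controls $q_i$, and $\norm{\nabla\Omega}\le\norm a$. The unit vector $u$ with blocks $a_lw_*/\norm a$ satisfies
\[
\ip{\nabla q_i(x)}{u}=\frac1{\norm a}\sum_la_l^2\,\sigma'(\ip{x^l}{w_i})\,b_i\ip{w_i}{w_*}\ge\alpha\gamma_0\norm a .
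\]
This proves Assumption~\ref{as:cone}. For the leaky ReLU, Assumption~\ref{as:hom} also holds with $k=1$, because $\sigma(s)=s\sigma'(s)$. If instead $\sigma'$ is $\kappa$-Lipschitz, then $\nabla q_i$ is $\kappa\norm a_\infty$-Lipschitz. Convexity of $\sigma$ was used only for the control function.

\subsection{Deep ReLU networks}
Backpropagation builds $(q_i,\nabla q_i)$ from linear functions by three operations, using the formal rules of differentiation. We check that each preserves the property of being controlled on the unit ball with some finite constant. Let $q$ be $G$-controlled by $\Omega$.

\emph{Linear combinations.} Combine the control functions with the absolute values of the coefficients.

\emph{Activation.} We have
\[
D_{\sigma\circ q}(y,x)=D_\sigma(q(y),q(x))+\sigma'(q(x))D_q(y,x)\ge-D_\Omega(y,x).
\]
Hence $|D_{\sigma\circ q}|\le D_{\sigma\circ q}+2D_\Omega$. So $\sigma\circ q+2\Omega$ controls $\sigma\circ q$.

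\emph{Multiplication by a weight.} For a coordinate $x^{(l)}$ and $\tilde q(x)=x^{(l)}q(x)$,
\[
D_{\tilde q}(y,x)=x^{(l)}D_q(y,x)+(y^{(l)}-x^{(l)})(q(y)-q(x)).
\]
So $\Omega+G\norm\cdot^2$ controls $\tilde q$.

In each case the new function is Lipschitz and the new vector fields are bounded on the unit ball. The three identities of Assumption~\ref{as:hom} hold with degree one for linear functions. They are preserved by sums of terms of equal degree, and by $\sigma$, since $\sigma(s)=s\sigma'(s)$ and $\sigma'(rs)=\sigma'(s)$ for $r>0$. Multiplication by a weight raises the degree by one. Thus a network of depth $k$ satisfies Assumption~\ref{as:hom}.

\section{Complementary results}\label{app:lemmas}
\begin{lemma}[{\cite[Theorem 3.5]{pinelis}}]\label{lem:pinelis}
Let $X_1,\dots,X_T$ be martingale differences in a Euclidean space with $\norm{X_t}\le b$ almost surely. For every $r>0$,
\[
\mathbb P\Big(\max_{t\le T}\Big\|\sum_{s\le t}X_s\Big\|\ge r\Big)\le2\exp\Big(-\frac{r^2}{2Tb^2}\Big).
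\]
\end{lemma}

\begin{proof}[Proof of Proposition~\ref{prop:sgd}]
Suppose that $\sum_t\norm{g_t}<\infty$. From $\norm{p_{t+1}}\le\mu(\norm{p_t}+\beta\norm{g_t})$ and $\mu<1$, we get $\sum_t\norm{p_t}<\infty$. Hence $\sum_t\norm{d_t}<\infty$, the sequence $y_t$ converges, and $F(y_t)$ has a positive limit. So $F(y_t)\to0$ forces $\sum_t\norm{g_t}=\infty$.

Under Assumption~\ref{as:cone}, $\norm{g_t}\le SGF(y_t)$. A finite $\sum_tF(y_t)$ would give both $F(y_t)\to0$ and $\sum_t\norm{g_t}<\infty$, which is impossible. Under Assumption~\ref{as:hom}, the claim follows from $\norm{g_t}\le SG_1\norm{y_t}^{k-1}F(y_t)$.
\end{proof}

\end{document}
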